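\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EFF}{\mathrm{EFF}}
\newcommand{\CHIC}{\mathrm{CHIC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kopt}{k_{\mathrm{opt}}}
\newcommand{\hg}{\hat{\gamma}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Threshold Selection\\ with Uniformly Bounded Loss of Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rule for selecting the threshold of the Hill estimator is judged by its efficiency quotient, its root mean square error divided by that of the best fixed sample fraction. Existing guarantees either concern one fixed distribution or lose a factor that grows with the sample size. We introduce a simple rule that needs no calibration, and prove that its quotient is bounded uniformly in the sample size and over a large class of tails. The main requirement is that the local extreme value index approaches its limit convexly in the square root of the return period. The same threshold is within a constant factor of the best one for every extreme quantile.

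The requirement is sharp. If it holds up to a factor $\Lambda$, the minimax quotient has exact order $\min(\Lambda,\sqrt{\log n})$, and our rule attains this order without knowing $\Lambda$. The square root cannot be replaced by a higher power. The rule is fully efficient when the second order parameter is zero. In contrast, every consistent estimator of the optimal sample fraction has an unbounded worst case quotient.
\end{abstract}

\paragraph{AMS 2020 Subject Classification:} Primary 62G32; secondary 62G05, 62C20

\paragraph{Keywords:} Extreme value statistics, Hill estimator, extreme quantiles, tuning parameter selection, oracle inequality, shape constraints

\section{Introduction}

Heavy-tailed models are used for insurance claims, operational losses and extreme rainfall. Each such analysis starts by deciding which observations belong to the tail. If there are many samples, for instance one per business line or period, this decision must be automated. One then needs a guarantee that holds for all the underlying distributions at once, and at the sample sizes at hand.

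Let $X_1,\dots,X_n$ be i.i.d.\ positive random variables with distribution function $F$, and put $U(t):=F^{\leftarrow}(1-1/t)$. We assume that $F$ has extreme value index $\gamma>0$, that is, $U(tx)/U(t)\to x^{\gamma}$ as $t\to\infty$. In terms of the order statistics $X_{(1,n)}\le\dots\le X_{(n,n)}$, the estimators of Hill (1975) for $\gamma$ and of Weissman (1978) for the quantile $q(p):=U(1/p)$ are
\[
\hg_k:=\frac1k\sum_{i=1}^k\log\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}},\qquad
\hat q_k(p):=X_{(n-k,n)}\Big(\frac{k}{np}\Big)^{\hg_k}.
\]
Both depend strongly on the sample fraction $k$. A data-driven choice of $k$ is commonly assessed by its efficiency quotient, the root mean square error (RMSE) of the resulting estimator divided by the RMSE at the best fixed $k$.

Schneider, Krajina and Krivobokova (2019) propose two rules without manual tuning, IHS and SAMSEE, and tabulate this quotient for eight rules and six distributions. They find that the least tuned rules are the most stable. They also find that fixing the second order parameter $\rho$ tends to work better than estimating it. Their tables raise the question answered here: when can the quotient of a single rule be bounded, uniformly in the distribution and in $n$?

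Earlier work falls into three groups; see Scarrott and MacDonald (2012) and Belzile and Davison (2026) for reviews. The first consists of heuristics, such as the search for a stable part of the Hill plot in Reiss and Thomas (2007). The second aims at the minimizer $\kopt$ of the asymptotic mean square error. It includes Hall and Welsh (1985), Drees and Kaufmann (1998), Danielsson et al.\ (2001) and Guillou and Hall (2001). The typical result is $\hat k/\kopt\to1$ in probability, for one fixed distribution with $\rho<0$.

The third group follows Lepski (1990) and proves oracle inequalities. Grama and Spokoiny (2008) lose a power of $\log n$. The deviation bounds of Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025) lose a power of $\log\log n$. These results need no shape assumption, and Carpentier and Kim show that such a loss is unavoidable over classes defined by upper bounds on the bias. To our knowledge, no rule has been shown to have a uniformly bounded quotient on a class containing both the Pareto distribution and the usual test distributions.

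In this paper we construct such a rule and determine the shape condition that makes it possible. Section \ref{S:chic} introduces the rule and states an oracle inequality without logarithmic factors, for $\gamma$ and for all extreme quantiles. Section \ref{S:limits} gives matching lower bounds and shows that the classical goal $\hat k/\kopt\to1$ is incompatible with a bounded quotient. Section \ref{S:examples} verifies the assumptions for standard distributions, and Section \ref{S:app} transfers the guarantee to other selection rules. All proofs are in Appendix \ref{S:proofs}.

Several ingredients have precedents. Structural assumptions are known to make adaptation cheaper in convex regression (Cai and Low, 2015) and in inverse problems (Bauer and Rei{\ss}, 2008). We analyse our criterion as a random walk, as Shibata (1976) did for Akaike's. The change of measure to a nearby Pareto tail follows Grama and Spokoiny (2008). The proof of Theorem \ref{T:lower} uses the constrained risk argument of Lepski (1990) and Brown and Low (1996).

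\section{CHIC -- The cumulative Hill increment criterion}\label{S:chic}

Let the integer $K$, with $4\le K\le n/4$, be the largest sample fraction considered. The default is $K=\lfloor n/4\rfloor$. For $1\le j\le J:=\lfloor\log_2K\rfloor$ we standardize the change of the Hill estimator when the sample fraction is doubled,
\[
T_j:=2^{j/2}\Big(1-\frac{\hg_{2^{j-1}}}{\hg_{2^j}}\Big),
\]
with $T_j:=0$ if $\hg_{2^j}=0$. For Pareto data the $T_j$ are independent and approximately standard normal. We define
\[
\CHIC(j):=\sum_{i=1}^j\big(T_i^2-4\big),\qquad \hat k_{\CHIC}:=2^{\hat\jmath},
\]
where $\hat\jmath$ is a minimizer of $\CHIC$ over $0\le j\le J$. The criterion drifts downwards while the Pareto model fits, and upwards once the bias is clearly visible.

The constant $4$ has a simple explanation. Stopping $L$ steps too early multiplies the variance by $2^L$. For Pareto data the probability of doing so is at most of order $(2e^{-3/2})^L$, and $2e^{-3/2}<1/2$.

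Our guarantee also covers near-minimizers. For $z\ge0$, let $\underline k$ and $\bar k$ be the smallest and largest $2^j$ with $\CHIC(j)\le\min\CHIC+z$, and put
\[
\mathcal K_z:=\{k\in\mathbb N:\underline k\le k\le\bar k\}.
\]

\subsection{Theoretical analysis of CHIC}

Put $t_0:=n/(2K)$, which is about $2$ for the default $K$. The local extreme value index at return period $t$ is $\gamma_F(t):=tU'(t)/U(t)$. For $\Lambda\in[1,\infty]$ and $B\ge2$, let $\F(\Lambda,B)$ be the class of distributions on $(0,\infty)$ with the following properties.
\begin{itemize}
\item[(C1)] On $[t_0,\infty)$, $U$ is continuously differentiable and $\gamma_F$ is monotone with some limit $\gamma>0$. Moreover $\gamma/B\le\gamma_F\le B\gamma$ there.
\item[(C2)] The function $d(t):=|\gamma_F(t)-\gamma_F(2t)|/\sqrt t$ satisfies $d(v)\le\Lambda\, d(t)$ for $t_0\le t\le v$. This condition is void if $\Lambda=\infty$.
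\item[(C3)] $\log\{U(v)/U(t)\}\le B\gamma\log\{ev/(t-1)\}$ for $1<t\le v$.
\end{itemize}
Condition (C3) is a crude Potter bound that keeps moments finite. The essential condition is (C2). At $k=n/t$, the number $\sqrt n\,d(t)/\gamma$ compares the local trend of the Hill plot with its noise. So (C2) says that, up to the factor $\Lambda$, the evidence against the Pareto model does not weaken as the threshold is lowered. It holds with $\Lambda=1$ if $|\gamma_F-\gamma|$ is a convex function of $\sqrt t$. There is no second order condition and no lower bound on the bias, which may have either sign.

We treat two targets together:
\[
\theta=\gamma,\quad\hth_k=\hg_k\qquad\text{or}\qquad
\theta=\log q(p),\quad\hth_k=\log\hat q_k(p),\quad 0<p\le\frac1{2n}.
\]
Quantile errors are thus measured on the logarithmic scale. With $\|\cdot\|_r$ the $L^r$ norm, the oracle risk and the efficiency quotient of an estimator $\tilde\theta$ are
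\[
R^*(F):=\min_{1\le k\le K}\|\hth_k-\theta\|_2,\qquad
\EFF(\tilde\theta,F):=\frac{\|\tilde\theta-\theta\|_2}{R^*(F)}.
\]
The denominator is the exact finite sample RMSE. We write
\[
\Lambda_K:=\min\big(\Lambda,\sqrt{\log K}\big).
\]

\begin{thm}\label{T:main}
Let $F\in\F(\Lambda,B)$ and $z\ge0$. In the quantile case assume also that $\gamma_F(n)\ge0.9\gamma$. Then
\[
\Big\|\max_{k\in\mathcal K_z}|\hth_k-\theta|\Big\|_2\le C\,\Lambda_K\,R^*(F),
\]
where $C$ depends only on $B$ and $z$. In particular $\EFF(\hth_{\hat k_{\CHIC}},F)\le C\Lambda_K$.
\end{thm}

For $\Lambda=1$ the bound involves neither $n$ nor $p$, and involves $F$ only through $B$. The rule uses none of $\Lambda$, $B$ and $p$, so one threshold serves the index and all extreme quantiles. The extra assumption for quantiles is automatic if the bias is positive. We have not optimized $C$, and the value given by the proof is large.

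\subsection{CHIC if $\rho=0$}

The case $\rho=0$, which includes the Loggamma distribution, is excluded from the consistency results for $\kopt$ quoted above. Here CHIC asymptotically loses nothing.

\begin{thm}\label{T:zero}
Let $K\ge\lfloor n/\log n\rfloor$ and $\Lambda<\infty$. Let $F$ be a fixed distribution that lies in $\F(\Lambda,B)$ for all large $n$. If $|\gamma_F-\gamma|$ is slowly varying, then
\[
\EFF(\hg_{\hat k_{\CHIC}},F)\longrightarrow1\quad\text{as }n\to\infty.
\]
\end{thm}

\section{The limits of threshold selection}\label{S:limits}

The factor $\Lambda_K$ cannot be improved, even by estimators that use no threshold. The next two theorems hold for both targets.

\begin{thm}\label{T:lower}
Let $\tilde\theta$ be any estimator.
\begin{enumerate}
\item[(a)] There is an $F\in\F(\Lambda,2)$ with non-increasing $\gamma_F$ and $\EFF(\tilde\theta,F)\ge c\,\Lambda_K$, where $c>0$ is an absolute constant.
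\item[(b)] For $0<\epsilon\le1$ there is an $F\in\F(\infty,2)$ such that $\gamma_F$ is non-increasing and convex in $t^{1/2+\epsilon}$ on $[t_0,\infty)$, and $\EFF(\tilde\theta,F)\ge c_\epsilon\sqrt{\log K}$. Here $c_\epsilon>0$ depends only on $\epsilon$.
\end{enumerate}
\end{thm}

By Theorems \ref{T:main} and \ref{T:lower}, the minimax quotient has exact order $\Lambda_K$, and CHIC attains it for all $\Lambda$ simultaneously. Convexity in $t^a$ permits a bounded quotient if and only if $a\le1/2$. In particular, a positive and increasing bias, the premise of IHS, is not enough.

One may ask whether $R^*$ is too weak a benchmark, given that bias corrected estimators exist. It is not: up to constants, it is a lower bound for the two point local minimax risk in the sense of Cai and Low (2015).

\begin{thm}\label{T:local}
For every $F\in\F(\Lambda,B)$ there is a $G\in\F(\Lambda,2B^2)$ such that every estimator of $\theta$ has RMSE at least $cR^*(F)$ under $F$ or under $G$. The constant $c>0$ depends only on $B$.
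\end{thm}

\subsection{Consistent estimation of $\kopt$}

Suppose that $A:=\gamma_F-\gamma$ is regularly varying with index $\rho<0$. Then $\kopt$ minimizes $\gamma^2/k+A(n/k)^2/(1-\rho)^2$. It is an intermediate sequence, and $\kopt A(n/\kopt)^2$ stays bounded away from $0$ and $\infty$; see de Haan and Ferreira (2006, Section 3.2).

\begin{thm}\label{T:kopt}
Let $K=\lfloor n/4\rfloor$ and $\Lambda<\infty$. Fix an $F$ that satisfies (C1)--(C3) with $t_0=2$ and has $A$ positive and regularly varying with index $\rho<0$. Let $\tilde k$ be any rule with $\tilde k/\kopt\to1$ in probability under this $F$. Then
\begin{enumerate}
\item[(a)] $\sup_{G\in\F(\Lambda,B)}\EFF(\hg_{\tilde k},G)\to\infty$ as $n\to\infty$;
\item[(b)] $\lim_{z\to\infty}\liminf_{n\to\infty}\PP_F(\tilde k\in\mathcal K_z)=1$.
\end{enumerate}
\end{thm}

Consistency at a single Fr\'echet distribution therefore forces an unbounded quotient on $\F(1,B)$, where that of CHIC is bounded. This gives theoretical support to the observation of Schneider et al.\ (2019) that the rules with consistency theorems need not be the most stable ones.

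\section{Examples}\label{S:examples}

If $\gamma_F$ is non-increasing and convex in $\log t$, it is convex in $\sqrt t$. If $(1-1/t)\gamma_F(t)$ is bounded on $(1,\infty)$, then (C3) holds for some $B$. Hence the following distributions lie in $\F(1,B)$ for all $n$ and $K$, each with a fixed $B$.
\begin{itemize}
\item The Pareto distribution, where $\gamma_F\equiv\gamma$.
\item The Fr\'echet distribution, where $\gamma_F(t)=\gamma\int_0^1(1-1/t)^{-s}\dd s$. This is a power series in $1/t$ with positive coefficients.
\item The Burr distributions, where $\gamma_F(t)=\gamma/(1-t^{\rho})$.
\item The Loggamma distribution with density $x^{-2}\log x$ on $[1,\infty)$. With $y=\log U(t)$ we have $\gamma_F=1+1/y$ and $-\mathrm d\gamma_F/\mathrm d\log t=(1+1/y)/y^2$.
\item The absolute value of a Student-$t$ variable with $\nu$ degrees of freedom, including the Cauchy case. With $w=\nu/(\nu+U(t)^2)$ we have $\gamma_F=\nu^{-1}\,{}_2F_1(\frac{\nu+1}2,1;\frac\nu2+1;w)$. By Euler's transformation, $-\mathrm d\gamma_F/\mathrm d\log t$ is proportional to
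\[
\gamma_F\,w(1-w)^{-1/2}\,{}_2F_1\big(\tfrac12,\tfrac\nu2;\tfrac\nu2+2;w\big),
\]
which increases in $w$.
\end{itemize}

More generally, let $\gamma_F'$ have constant sign eventually, and let $|\gamma_F'|$ be regularly varying with index $\rho-1$ for some $\rho\le0$. Then $d$ has index $\rho-1/2<0$, so (C1) and (C2) hold with $\Lambda=2$ once $t_0$ is large. Condition (C3) holds after replacing $X$ by $\max(X,1)$. With $K=\lfloor n/\log n\rfloor$, Theorem \ref{T:main} thus applies for all large $n$, whatever the bulk of the distribution.

\section{Application to other selection rules}\label{S:app}

Theorem \ref{T:main} bounds the worst error over $\mathcal K_z$. Any rule $\tilde k$, even a visual choice, therefore inherits the guarantee when it is replaced by
\[
\min\{\bar k,\max(\underline k,\tilde k)\}.
\]
By Theorem \ref{T:kopt}(b), for large $z$ this rarely alters a rule that is estimating $\kopt$ well.

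The correction can matter. The unsmoothed IHS rule minimizes $\mathrm{IHS}(k)=(4-k)/(2k\hg_k)$. On the event $\{\hg_8<\gamma/4\}$ we have $\mathrm{IHS}(8)<-1/\gamma$. Since $\mathrm{IHS}(k)\ge-1/(2\hg_k)$, the selected Hill estimate is then below $\gamma/2$. This event has a positive limiting probability, because $\hg_8$ has a gamma limit law. So the unsmoothed rule is inconsistent, while its corrected version satisfies Theorem \ref{T:main}.

\appendix
\section{Theoretical results and proofs of Theorems \ref{T:main}--\ref{T:kopt}}\label{S:proofs}

Replacing $X$ by $X^{1/\gamma}$, we may assume $\gamma=1$. The constants $c,C>0$ depend only on $B$, $z$ and the order $r\ge2$ of the norm in use. A maximum over the empty set is $0$. For $0<x\le2K$ put
\[
g(x):=\gamma_F(n/x),\qquad \mu(x):=\sqrt x\,|g(x)-g(x/2)|.
\]
Then $g$ is continuous and monotone, $g(0+)=1$ and $1/B\le g\le B$. Condition (C2) reads $\mu(x)\le\Lambda\mu(y)$ for $x\le y$.

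Let $\ell_x:=1$ if $\theta=\gamma$, and $\ell_x:=\log^+\{x/(np)\}$ in the quantile case. The scales of noise and bias are
\[
\sigma_x:=\frac{\ell_x}{\sqrt x},\qquad\beta(y):=\int_0^y\ell_x\,|\mathrm dg(x)|.
\]
Thus $\beta(y)=|g(y)-1|$ for the index, and $\beta(y)=\int_{np}^y|g(y)-g(x)|\dd x/x$ for the quantile if $y\ge np$. For $1\le x\le y$,
\begin{equation}\label{E:ell}
\log2\le\ell_x\le\ell_y\le\ell_x\{1+\log_2(y/x)\},\qquad
c\,\sigma_y\le\sigma_x\le\sigma_y\sqrt{y/x}.
\end{equation}
Moreover, $\sigma$ is decreasing on $[4,\infty)$.

Write $X_{(n-i+1,n)}=U(n/V_i)$, where $V_1<\dots<V_n$ are uniform order statistics on $(0,n)$. By R\'enyi's representation, the variables $E_i:=i\log(V_{i+1}/V_i)$, with $V_{n+1}:=n$, are i.i.d.\ standard exponential. Put $S_k:=E_1+\dots+E_k$ and $\bar E_k:=S_k/k$. On $\{V_{k+1}\le2K\}$,
\begin{equation}\label{E:rep}
\hg_k=\frac1k\sum_{i=1}^kE_ig_i=a_k\bar E_k,\qquad a_k:=\frac1{S_k}\sum_{i=1}^kE_ig_i,
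\end{equation}
where $g_i$ is a value of $g$ on $[V_i,V_{i+1}]$. In particular, $a_k$ is monotone in $k$.

Doob's inequality for the reverse martingale $\bar E_k$, the identity $\log(n/V_{k+1})=\sum_{i>k}E_i/i$ and Chernoff's bound give, respectively,
\begin{equation}\label{E:basic}
\Big\|\max_{k\ge i}|\bar E_k-1|\Big\|_r\le\frac C{\sqrt i},\quad
\Big\|\log\frac{V_{k+1}}k\Big\|_r\le\frac C{\sqrt k},\quad
\PP(V_{\lfloor y/2\rfloor+1}>y)\le e^{-y/8}.
\end{equation}
By (C3), $\hg_k\le B\{1+\bar E_k-\log(1-V_{K+1}/n)\}$ for $k\le K$. The last term has bounded moments because $K\le n/4$. Hence $H:=\max_{k\le K}\hg_k$ satisfies the first of the bounds
\begin{equation}\label{E:crude}
\|H\|_r\le C,\qquad\|\log X_{(n-k,n)}-\log U(n/k)\|_2\le Ck^{-1/2}\quad(k\le K).
\end{equation}
The second follows from \eqref{E:basic}, using $g\le B$ on $\{V_{K+1}\le2K\}$ and (C3) on the complement.

\begin{lem}[From the index to quantiles]\label{L:transfer}
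Let $\tau\le K$ be a random index and $a\ge1$. Suppose that $\|\max_{i\le k\le\tau}|\hg_k-\hg_i|\|_r\le a/\sqrt i$ for all $i$. Then $\|\max_{i\le k\le\tau}|\hth_k-\hth_i|\|_r\le Ca\sigma_i$ for all $i$.
\end{lem}

\begin{proof}
Only the quantile case needs an argument. The mean of the $k$ largest log-observations equals $\log X_{(n-k,n)}+\hg_k$. It decreases by $\hg_k/(k+1)$ when $k$ increases by one. Hence, for $i<k$,
\[
\hth_k-\hth_i=(\ell_i-1)(\hg_k-\hg_i)+\sum_{l=i}^{k-1}\frac{\hg_k-\hg_l}{l+1}
+\hg_k\Big(\log\frac ki-\sum_{l=i+1}^k\frac1l\Big).
\]
The last bracket lies in $[0,1/i]$. Take maxima and norms term by term, and use \eqref{E:crude} and $\sum_{l\ge i}l^{-3/2}\le3/\sqrt i$.
\end{proof}

\begin{lem}[Flat stretches]\label{L:flat}
Let $1\le y\le2K$ and $a\ge1$, and assume $|g(y)-g(x)|\le a/\sqrt x$ for $0<x\le y$. Put $m:=\max(1,\lfloor y/2\rfloor)$. Then, for $i\le m$,
\begin{gather}
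\Big\|\max_{i\le k\le m}|\hg_k-g(y)|\Big\|_r\le\frac{Ca}{\sqrt i},\qquad
\Big\|\max_{i\le k\le m}|\hth_k-\hth_i|\Big\|_r\le Ca\sigma_i,\label{E:flat}\\
\|\hth_m-\theta\|_2\le\beta(y)+Ca\sigma_y.\label{E:risk}
\end{gather}
\end{lem}

\begin{proof}
If $y<2$, the first bound follows from \eqref{E:crude}. Otherwise the event $\{V_{m+1}>y\}$ contributes at most $C/\sqrt y$, by \eqref{E:basic}, \eqref{E:crude} and H\"older's inequality. On its complement, \eqref{E:rep} gives
\[
|\hg_k-g(y)|\le B|\bar E_k-1|+\frac1k\sum_{l\le k}\zeta_l,\qquad\zeta_l:=E_l\min(aV_l^{-1/2},B).
\]
Since $\PP(V_l<l/2)\le e^{-cl}$, we have $\|\zeta_l\|_r\le Ca/\sqrt l$. So the maximum of the last average over $2^si\le k<2^{s+1}i$ has norm at most $Ca(2^si)^{-1/2}$. Summing over $s\ge0$ proves the first bound. Lemma \ref{L:transfer} gives the second.

For the index, \eqref{E:risk} is immediate. For the quantile it follows from \eqref{E:crude} and
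\[
\hth_m-\theta=\ell_m\{\hg_m-g(y)\}+\log\frac{X_{(n-m,n)}}{U(n/m)}+\int_{np}^m\{g(y)-g(x)\}\frac{\mathrm dx}x.\qedhere
\]
\end{proof}

We now define a reference sample fraction that does not depend on the target,
\[
\kappa:=\max\Big\{y\in[1,2K]:\int_1^y\{g(y)-g(x)\}^2\dd x\le1\Big\}.
\]
Put $\Delta(x):=|g(\kappa)-g(x)|$. Monotonicity gives $(x-1)\Delta(x)^2\le1$ on $[1,\kappa]$, and $\Delta\le B$. Therefore
\begin{equation}\label{E:Delta}
\Delta(x)\le2B/\sqrt x\qquad(0<x\le\kappa),
\end{equation}
so Lemma \ref{L:flat} applies with $y=\kappa$.

\begin{lem}[The oracle risk]\label{L:oracle}
We have $c\{\beta(\kappa)+\sigma_\kappa\}\le R^*(F)\le\beta(\kappa)+C\sigma_\kappa$. If $\kappa<2K$, then $\sigma_\kappa\le C\beta(\kappa)$.
\end{lem}

\begin{proof}
The upper bound is \eqref{E:risk}. If $\kappa<2K$, then $\ell_x\Delta(x)\le\beta(\kappa)$ and \eqref{E:ell} yield
\[
1=\int_1^\kappa\Delta^2\dd x\le\beta(\kappa)^2\int_1^\kappa\ell_x^{-2}\dd x\le C\beta(\kappa)^2/\sigma_\kappa^2,
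\]
which is the last claim.

For the lower bound fix $k\le K$ and put $R(k):=\|\hth_k-\theta\|_2$. Condition on $V_{k+1}=v\in[k/2,2k]$. This range has probability at least $1/4$, by the median of the binomial law and Chebyshev's inequality. Given $v$, the estimator $\hg_k$ is an average of $k$ independent copies of $\int_0^{E_1}g(ve^{-s})\dd s$. This variable has mean $\bar g(v):=v^{-1}\int_0^vg(x)\dd x$. Its variance is at least $B^{-2}$, because $g\ge1/B$. For both targets it follows that
\begin{equation}\label{E:var}
R(k)\ge c\,\sigma_k.
\end{equation}

By Fubini's theorem, the conditional mean of $\hth_k-\theta$ is
\[
\int_0^v\Big(\ell_x-\frac xv\,\ell_v\Big)\dd g(x),
\]
plus $\bar g(v)\log(k/v)$ in the quantile case. For $x<4$ the integrand is at least $\ell_x-4\ell_v/v$. For $4\le x\le v$ it is at least $\ell_x(1-\sqrt{x/v})$, since $\sigma_v\le\sigma_x$. So it is everywhere at least $\frac14\ell_x\mathbf 1\{x\le k/4\}-4\ell_v/v$. As $g$ is monotone with total variation at most $B$, \eqref{E:basic} and \eqref{E:var} give
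\[
\beta(k/4)\le C\{R(k)+\sigma_k\}\le CR(k).
\]
If $k/4\ge\kappa$, then $\kappa<2K$, and so $\beta(\kappa)+\sigma_\kappa\le C\beta(k/4)\le CR(k)$. If $k/4<\kappa$, then $\sigma_\kappa\le C\sigma_k$. Integration by parts and \eqref{E:Delta} then give
\[
\beta(\kappa)-\beta(k/4)\le\ell_{k/4}\Delta(k/4)+\int_{k/4}^\kappa\Delta(x)\frac{\mathrm dx}x\le C\sigma_k.
\]
Again $\beta(\kappa)+\sigma_\kappa\le CR(k)$.
\end{proof}

For $1\le y\le2K$, let $F_y$ be the distribution whose tail quantile function equals $U$ on $(1,n/y]$ and has constant local index $g(y)$ beyond.

\begin{lem}[Freezing the tail]\label{L:freeze}\leavevmode
\begin{enumerate}
\item[(a)] $|\theta(F_y)-\theta(F)|=\beta(y)$ and $F_y\in\F(\Lambda,B^2)$. If $\gamma_F$ is non-increasing, then $F_y\in\F(\Lambda,B)$.
\item[(b)] The squared Hellinger distance between $F$ and $F_\kappa$ is at most $C/n$.
\item[(c)] If $g(\kappa)\ge0.89$, then $\PP_F(D)\le C\,\PP_{F_\kappa}(D)^{7/8}$ for every event $D$ determined by the sample.
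\end{enumerate}
\end{lem}

\begin{proof}
(a) The formula for $\theta$ and condition (C1) are immediate. The function $\mu$ of $F_y$ is at most that of $F$, is non-decreasing up to $2y$, and equals that of $F$ from $2y$ on. This gives (C2). The increments of $\log U$ grow by a factor of at most $\max(1,g(y))$, while the index becomes $g(y)\ge1/B$. This gives (C3).

(b) The density $\varrho:=\mathrm dF/\mathrm dF_\kappa$ equals $1$ up to $U(n/\kappa)$. At the point $U(n/x)$ with $x<\kappa$ it equals
\[
\varrho(x)=\frac{g(\kappa)}{g(x)}\exp\int_x^\kappa\Big(\frac{g(u)}{g(\kappa)}-1\Big)\frac{\mathrm du}u,
\]
and $\mathrm dF=\mathrm dx/n$ in this coordinate. On $[1,\kappa]$ we have
\[
|\log\varrho(x)|\le B\Delta(x)+B\int_x^\kappa\Delta(u)\frac{\mathrm du}u.
\]
Recall that $\int_1^\kappa\Delta^2\le1$. So the right side is bounded, by the Cauchy--Schwarz inequality, and it has bounded norm in $L^2(1,\kappa)$, by Hardy's inequality. Consequently
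\begin{equation}\label{E:chi}
c\le\varrho\le C\ \text{ on }[1,\kappa],\qquad\int_{\{x\ge1\}}(\varrho-1)^2\dd F_\kappa\le\frac Cn.
\end{equation}
The region $\{x<1\}$ has mass $1/n$ under $F$, and mass $g(\kappa)/\{ng(1)\varrho(1)\}\le C/n$ under $F_\kappa$. This proves (b).

(c) Now $g/g(\kappa)\le1/0.89<1.124$ on $(0,\kappa]$. Hence $\varrho(x)\le Cx^{-0.124}$ for $x<1$, and $\int_0^1\varrho^7\dd x\le C$. The function $\varrho^8-1-8(\varrho-1)$ is at most $C(\varrho-1)^2$ on $\{x\ge1\}$ and at most $\varrho^8+7$ on $\{x<1\}$. With \eqref{E:chi} we obtain $\int\varrho^8\dd F_\kappa\le1+C/n$. The likelihood ratio of the sample thus has a bounded eighth moment, and H\"older's inequality gives the claim.
\end{proof}

The next two lemmas use the noise variables $\xi_j:=2^{j/2}(1-\bar E_{2^{j-1}}/\bar E_{2^j})$. They are independent, because the ratios $S_{2^{j-1}}/S_{2^j}$ are. With $k=2^j$, the variable $\xi_j^2/k$ has the Beta$(1/2,k/2)$ law. Therefore
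\[
\E\xi_j^{2s}=\prod_{i=0}^{s-1}\frac{k(2i+1)}{k+2i+1}\le(2s-1)!!,
\]
and comparison with the normal distribution gives
\begin{equation}\label{E:mgf}
\E\exp(3\xi_j^2/8)\le2.
\end{equation}

\begin{lem}[Stopping too early]\label{L:early}
If $g(\kappa)\ge0.89$, then $\PP(\underline k\le x)\le C(x/\kappa)^{1.018}$ for $x\ge1$.
\end{lem}

\begin{proof}
We may assume $x<\kappa/8$. Let $j_1:=\lfloor\log_2(\kappa/2)\rfloor\le J$. Under $F_\kappa$ we have $T_j=\xi_j$ for all $j\le j_1$, except on an event of probability at most $e^{-\kappa/8}$. If $\underline k=2^j\le x$, then $\CHIC(j)\le\CHIC(j_1)+z$, which means $\sum_{j<i\le j_1}(T_i^2-4)\ge-z$. By \eqref{E:mgf} and $2e^{-3/2}<2^{-1.164}$,
\[
\PP_{F_\kappa}(\underline k\le x)\le e^{-\kappa/8}+e^{3z/8}\sum_{j:\,2^j\le x}(2e^{-3/2})^{j_1-j}\le C(x/\kappa)^{1.164}.
\]
Now apply Lemma \ref{L:freeze}(c), noting that $1.164\cdot7/8>1.018$.
\end{proof}

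\begin{lem}[Stopping too late]\label{L:late}
There is a constant $M\ge1$, depending only on $B$, with the following property. If $y\ge1$ and $\mu\ge M$ on $(y,2K]$, then $\PP(\bar k\ge2^Ly)\le Ce^{-cL}$ for $L\ge0$.
\end{lem}

\begin{proof}
Let $j_2:=\lceil\log_2(8y)\rceil$. For $j_2<j\le J$ and $k=2^j$, let $D_j$ be the event that
\[
V_{k/8+1}\le k/6,\qquad V_{k/2+1}\ge k/3,\qquad V_{k+1}\le2k,
\]
and that $|\bar E_i-1|\le0.1$ for $i=k/8,k/2,k$. Chernoff's bound gives $\PP(D_j^c)\le Ce^{-ck}$. On $D_j$,
\[
a_k-a_{k/2}=\frac1{S_kS_{k/2}}\sum_{k/2<i\le k}\ \sum_{l\le k/2}E_iE_l(g_i-g_l).
\]
All terms have the same sign. Keeping those with $l\le k/8$ gives
\[
|a_k-a_{k/2}|\ge c\,|g(k/3)-g(k/6)|\ge cM/\sqrt k.
\]
Since $T_j-\xi_j=\sqrt k\,(\bar E_{k/2}/\bar E_k)(a_k-a_{k/2})/a_k$, we can fix $M$ so that $|T_j-\xi_j|\ge4$ on $D_j$. Then $T_j^2\ge8-\xi_j^2$ on $D_j$.

Suppose $\bar k=2^{j_2+l}$ with $l\ge1$. Then $\sum_{j_2<j\le j_2+l}T_j^2\le4l+z$. One possibility is that $D_j$ fails for some $j>j_2+l/8$, which has probability at most $Ce^{-cl}$. Otherwise $\sum_{j_2<j\le j_2+l}\xi_j^2\ge3l-z$. By \eqref{E:mgf}, this has probability at most $e^{3z/8}(2e^{-9/8})^l$, and $2e^{-9/8}<1$. Sum over $l\ge L-4$.
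\end{proof}

\begin{lem}[Stability up to $\bar k$]\label{L:stable}
For all $i\le K$,
\[
\Big\|\max_{i\le k\le\bar k}|\hth_k-\hth_i|\Big\|_2\le C\Lambda_K\sigma_i.
\]
\end{lem}

\begin{proof}
By Lemma \ref{L:transfer} it suffices to bound $Z_i:=\max_{i\le k\le\bar k}|\hg_k-\hg_i|$. The event $\{V_{K+1}>2K\}$ contributes at most $C/\sqrt K$, so we work on its complement, and we may assume $\bar k\ge i$.

Put $j:=\lfloor\log_2i\rfloor$ and $\bar\jmath:=\log_2\bar k$. The definition of $\bar k$ gives $\sum_{j<l\le\bar\jmath}T_l^2\le4(\bar\jmath-j)+z$. By the Cauchy--Schwarz inequality,
\[
|\hg_{\bar k}-\hg_{2^j}|\le H\sum_{j<l\le\bar\jmath}2^{-l/2}|T_l|\le H\,2^{-j/2}\sqrt{4(\bar\jmath-j)+z}.
\]
Since $a_k$ is monotone and $|\hg_k-a_k|\le B|\bar E_k-1|$, it follows that
\begin{equation}\label{E:tele}
Z_i\le H\,2^{-j/2}\sqrt{4(\bar\jmath-j)^++z}+4B\max_{k\ge2^j}|\bar E_k-1|.
\end{equation}
This already gives $\|Z_i\|_2\le C\sqrt{(\log K)/i}$.

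Now let $\Lambda<\infty$ and $y:=\max(1,\sup\{x\le2K:\mu(x)<M\})$, so that Lemma \ref{L:late} applies. If $i\ge y/4$, then $(\bar\jmath-j)^+$ has bounded moments, and \eqref{E:tele} gives $\|Z_i\|_2\le C/\sqrt i$.

If $i<y/4$, then $y>4$, and (C2) gives $\mu\le\Lambda M$ on $(0,y]$. Summing dyadic increments yields $|g(y)-g(x)|\le4\Lambda M/\sqrt x$ for $x\le y$. With $m=\lfloor y/2\rfloor\ge y/4$ we have
\[
Z_i\le\max_{i\le k\le m}|\hg_k-\hg_i|+Z_m.
\]
Lemma \ref{L:flat} and the previous case now give $\|Z_i\|_2\le C\Lambda/\sqrt i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $m:=\max(1,\lfloor\kappa/2\rfloor)$ and $Y_i:=\max_{i\le k\le m}|\hth_k-\hth_m|$. By \eqref{E:Delta}, Lemma \ref{L:flat} and \eqref{E:ell},
\[
\|Y_i\|_r\le C\sigma_i\le C\sigma_\kappa\sqrt{\kappa/i}\qquad(i\le m).
\]
Suppose first that $g(\kappa)\ge0.89$. H\"older's inequality and Lemma \ref{L:early} give
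\[
\E Y_{\underline k}^2\le\sum_{j:\,2^j\le m}\|Y_{2^j}\|_{200}^2\,\PP(\underline k=2^j)^{0.99}
\le C\sigma_\kappa^2\sum_{j:\,2^j\le m}(2^j/\kappa)^{0.007}\le C\sigma_\kappa^2.
\]
Together with Lemma \ref{L:stable} for $i=m$, this shows
\begin{equation}\label{E:core}
\Big\|\max_{k\in\mathcal K_z}|\hth_k-\hth_m|\Big\|_2\le C\Lambda_K\sigma_\kappa.
\end{equation}

Suppose next that $g(\kappa)<0.89$. Then $\beta(\kappa)\ge0.01\sigma_1$. This is clear for the index. For the quantile it follows from $\beta(\kappa)\ge\ell_1\Delta(1)$ and $g(1)\ge0.9$. Hence $\|Y_{\underline k}\|_2\le\|Y_1\|_2\le C\beta(\kappa)$, and \eqref{E:core} holds with $C\beta(\kappa)$ added on the right.

In both cases, \eqref{E:risk} shows that the left side in the theorem is at most $C\Lambda_K\{\beta(\kappa)+\sigma_\kappa\}$. Lemma \ref{L:oracle} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:zero}]
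Here $\beta(x)=|\gamma_F(n/x)-1|$. For large $n$, the equation $k_0\beta(k_0)^2=1$ has a solution $k_0\le\sqrt n$, and $k_0\to\infty$. Slow variation gives $\beta(ak_0)\sim k_0^{-1/2}$ for each fixed $a>0$. By dominated convergence,
\[
\int_0^{ak_0}\{g(ak_0)-g(x)\}^2\dd x\to0,
\]
so $\kappa/k_0\to\infty$. By \eqref{E:Delta}, for large $n$,
\[
\beta(ak_0)\le\beta(\kappa)\le\beta(ak_0)+2B(ak_0)^{-1/2}.
\]
Letting $a\to\infty$ gives $\beta(\kappa)\sim k_0^{-1/2}$, and in particular $g(\kappa)\to1$. By \eqref{E:flat} and \eqref{E:core},
\[
\|\hg_{\hat k_{\CHIC}}-g(\kappa)\|_2=O(\kappa^{-1/2})=o(k_0^{-1/2}).
\]
So the RMSE of the rule is asymptotic to $k_0^{-1/2}$.

It remains to show the same for $R^*$. The upper bound is in Lemma \ref{L:oracle}. For the lower bound, use \eqref{E:var} to fix $a>0$ such that $R(k)\ge k_0^{-1/2}$ for $k\le ak_0$. Uniformly in $ak_0<k\le K$, we have $V_{k+1}\in[ak_0/2,2K]$ with probability tending to one. On this event the absolute conditional bias is at least $|\bar g(ak_0/2)-1|$, which is asymptotic to $k_0^{-1/2}$ by dominated convergence.
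\end{proof}

The remaining proofs use two standard facts on the Kullback--Leibler divergence. Let $G_1$ and $G_0$ agree up to some level, and have hazard rates $h_1$ and $h_0$ above it. Put $w:=h_0/h_1$ above this level and $w:=1$ below. Then, for every event $D$,
\begin{equation}\label{E:KL}
\KL(G_1,G_0)=\int(w-1-\log w)\dd G_1,\qquad
\PP_{G_1}(D)\le\frac{n\KL(G_1,G_0)+\log2}{-\log\PP_{G_0}(D)}.
\end{equation}
Note that $w-1-\log w\le(w-1)^2$ for $w\ge1/2$, and that the hazard rate of $\log X$ is the reciprocal of the local index.

\begin{proof}[Proof of Theorem \ref{T:lower}]
Take $\epsilon=1$ in (a) and $\Lambda=\infty$ in (b). Let $G_0$ be the Pareto distribution with $U(t)=t$. Put $k_0:=\sqrt K$. For a small $\delta\le1/4$ define
\[
\psi(x):=\delta\{1+(\Lambda_K-1)(x/k_0)^{-\epsilon}\}\,\mathbf 1\{k_0\le x\le2K\}.
\]
Let $G_1$ have $U(1)=1$, and let its local index at $t=n/x$ be
\[
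\tilde g(x):=1-\int_x^\infty\psi(u)u^{-3/2}\dd u.
\]
Its extreme value index is $1-b$, where
\[
c\delta\Lambda_K/\sqrt{k_0}\le b\le2\delta\Lambda_K/\sqrt{k_0}\le1/2.
\]
We have $\psi(x)\le\Lambda_K\psi(y)$ for $x\le y\le2K$, so both distributions lie in $\F(\Lambda,2)$. Also, $x^\epsilon\psi(x)$ is non-decreasing on $(0,2K]$. This says that the local index of $G_1$ is convex in $t^{1/2+\epsilon}$ on $[t_0,\infty)$.

For $x\ge k_0$ we have $1-\tilde g(x)\le2\psi(x)/\sqrt x$. Hence, by \eqref{E:KL},
\[
n\KL(G_1,G_0)\le\int_0^{2K}(1-\tilde g)^2\dd x\le C\delta^2(\log K+\Lambda_K^2/\epsilon)\le\tfrac18\log K,
\]
once $\delta$ is fixed small enough in terms of $\epsilon$.

The two targets differ by an amount $s\ge b\,\ell_{k_0}\ge c\delta\Lambda_K\sigma_{k_0}$. Applying \eqref{E:risk} with $y=k_0$ and $y=2K$, respectively, and using $\ell_K\le2\ell_{k_0}$, we get
\[
R^*(G_1)\le C\sigma_{k_0},\qquad R^*(G_0)\le C\sigma_K\le CK^{-1/4}\sigma_{k_0}.
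\]
Let $D:=\{|\tilde\theta-\theta(G_0)|\ge s/2\}$. If $\EFF(\tilde\theta,G_0)>c_1\delta\Lambda_K$, we are done. Otherwise, for a small enough absolute constant $c_1$, Chebyshev's inequality gives $\PP_{G_0}(D)\le K^{-1/2}/16$. Then $\PP_{G_1}(D)\le1/4$ by \eqref{E:KL}. So the RMSE under $G_1$ is at least $s/4$, and $\EFF(\tilde\theta,G_1)\ge c\delta\Lambda_K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:local}]
If $\kappa<2K$, take $G:=F_\kappa$. If $\kappa=2K$, obtain $G$ from $F_\kappa$ by multiplying its constant local index on $[t_0,\infty)$ by $1\pm K^{-1/2}$. Choose the sign that moves $\theta$ away from $\theta(F)$. This moves $\theta$ by at least $c\sigma_\kappa$, at a squared Hellinger distance of at most $C/n$.

In both cases $G\in\F(\Lambda,2B^2)$, and Lemmas \ref{L:oracle} and \ref{L:freeze} give $|\theta(G)-\theta(F)|\ge cR^*(F)$. Since $F$ and $G$ share mass at least $1/2$, their Hellinger affinity is at least $\max(1/2,1-C/n)$. The affinity of their $n$-fold products is therefore bounded below, and Le Cam's two point bound gives the claim.
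\end{proof}

\begin{proof}[Proof of Theorem \ref{T:kopt}]
(a) Fix $a\ge4$ and put $y:=a\kopt$. By Lemma \ref{L:freeze}(a), $F_y\in\F(\Lambda,B)$. By \eqref{E:risk}, $R^*(F_y)\le C(a\kopt)^{-1/2}$. The first part of \eqref{E:KL} gives $n\KL(F_y,F)\le y\beta(y)^2=O(1)$. By the second part, $\tilde k/\kopt\to1$ in probability under $F_y$ as well.

Under $F_y$, with probability tending to one, $\hg_k=g(y)\bar E_k$ for all $k\le2\kopt$. Anscombe's theorem then shows that $\sqrt{\kopt}\{\hg_{\tilde k}/g(y)-1\}$ is asymptotically standard normal. Hence $\liminf_n\EFF(\hg_{\tilde k},F_y)\ge c\sqrt a$, and $a$ is arbitrary.

(b) By regular variation, $\kappa/\kopt$ is bounded away from $0$ and $\infty$, so $g(\kappa)\to1$. For a large fixed $a$ we also have $\mu(a\kopt)\ge\Lambda M$ eventually. Then (C2) gives $\mu\ge M$ beyond $a\kopt$. Lemmas \ref{L:early} and \ref{L:late} with $z=0$ show that $\hat\jmath-j_n$ is tight, where $j_n:=\lfloor\log_2\kopt\rfloor$.

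For each fixed integer $l$, the statistic $T_{j_n+l}$ is tight. This follows from \eqref{E:flat} with $y=2^{j_n+l+1}$, since $\sqrt y\,\beta(y)$ is bounded. Thus $\CHIC(j_n\pm2)-\min\CHIC$ is tight. Whenever both differences are at most $z$, the set $\mathcal K_z$ contains all integers in $[2^{j_n-2},2^{j_n+2}]$. This interval contains $\tilde k$ with probability tending to one.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bauer, F. and M. Rei{\ss} (2008). Regularization independent of the noise level: an analysis of quasi-optimality. \emph{Inverse Problems} 24, 055009.

Belzile, L. R. and A. C. Davison (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

Boucheron, S. and M. Thomas (2015). Tail index estimation, concentration and adaptivity. \emph{Electron. J. Stat.} 9, 2751--2792.

Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

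Cai, T. T. and M. G. Low (2015). A framework for estimation of convex functions. \emph{Statist. Sinica} 25, 423--456.

Carpentier, A. and A. K. H. Kim (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.

Danielsson, J., L. de Haan, L. Peng and C. G. de Vries (2001). Using a bootstrap method to choose the sample fraction in tail index estimation. \emph{J. Multivariate Anal.} 76, 226--248.

de Haan, L. and A. Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

Drees, H. and E. Kaufmann (1998). Selecting the optimal sample fraction in univariate extreme value estimation. \emph{Stochastic Process. Appl.} 75, 149--172.

Grama, I. and V. Spokoiny (2008). Statistics of extremes by oracle estimation. \emph{Ann. Statist.} 36, 1619--1648.

Guillou, A. and P. Hall (2001). A diagnostic for selecting the threshold in extreme value analysis. \emph{J. R. Stat. Soc. B} 63, 293--305.

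Hall, P. and A. H. Welsh (1985). Adaptive estimates of parameters of regular variation. \emph{Ann. Statist.} 13, 331--341.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.

Lederer, J., A. Sabourin and M. Taheri (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

Reiss, R.-D. and M. Thomas (2007). \emph{Statistical Analysis of Extreme Values} (3rd ed.). Birkh\"auser.

Scarrott, C. and A. MacDonald (2012). A review of extreme value threshold estimation and uncertainty quantification. \emph{REVSTAT} 10, 33--60.

Schneider, L. F., A. Krajina and T. Krivobokova (2019). Threshold selection in univariate extreme value analysis. arXiv:1903.02517.

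Shibata, R. (1976). Selection of the order of an autoregressive model by Akaike's information criterion. \emph{Biometrika} 63, 117--126.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.} 73, 812--815.

\endgroup
\end{document}
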